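# The Prior, Not the Initialization, Determines Whether Deep In-Context Learning Is Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

One layer of linear self-attention (LSA) can take a step of gradient descent (GD) on an in-context regression problem. When the task prior has a non-zero mean, this requires the query token to carry the right initial guess. We determine what happens at large depth in the smallest standard architecture: one head per layer, tokens of dimension $d+1$, and no MLP, bias or normalization. Its prediction is linear in the query token, with coefficients that depend on the Gram matrix of the context. We prove that this is its only restriction. For light-tailed data, every such predictor is a mean-square limit of these networks, for every initial guess and with arbitrarily small weights. The optimal risk therefore converges to the Bayes risk for every light-tailed prior and every finite context size. With Gaussian features and noise, the limiting predictor is of GD type if and only if the prior is Gaussian. For linear guesses, we give an explicit construction whose depth is optimal up to a factor polynomial in $d$. We also find a sharp threshold. For noiseless tasks with a bounded prior and feature tails $e^{-|t|^\alpha}$, depth erases a wrong guess exactly when $\alpha\ge1$.

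## 1 Introduction

In-context learning (ICL) is the ability of a trained sequence model to solve a new task from examples in its prompt. Two explanations dominate its theory. One says that the model performs Bayesian inference under its pretraining prior (Xie et al., 2022). The other says that the forward pass runs GD, and its main evidence comes from LSA on linear regression (von Oswald et al., 2023; Ahn et al., 2023; Mahankali et al., 2024).

The second explanation is sensitive to the prior mean. Zhang et al. (2024) proved that a non-zero mean forces an extra error on one LSA head. Xie, Yuan, Rossi and Hannagan (2025) traced this error to the entry $y_q$ in the label slot of the query, which they call the *initial guess*. They found that the gap survives any number of heads, and that a trainable guess closes it. Their analysis concerns one layer, and they name multi-layer models as a next step. This leads to the question: *what can a deep stack of these layers learn, and does the initial guess still constrain it?*

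A lasting constraint is plausible. The tokens have no spare coordinates, so every intermediate result overwrites data. The layers have no biases, so even a constant must be manufactured from the context. The output is also a polynomial of degree exponential in the depth, so rare prompts can dominate the risk. We show that the first two obstacles can be overcome, and that the third is governed by the tails of the data.

**Contributions.**

1. We characterize what deep single-head LSA of width $d+1$ can approximate, for an arbitrary initial guess (Theorem 1). Its optimal risk converges to the Bayes risk (Corollary 2).
2. We show that near-optimal deep networks approach a GD-type predictor if and only if the prior is Gaussian (Corollary 3).
3. For linear guesses, we construct polynomial estimators at an explicit and nearly optimal depth (Theorem 4).
4. We prove that exponential tails are the threshold for forgetting a wrong linear guess (Theorem 5).

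**Scope.** The results concern the best achievable population risk. They hold for every dimension $d\ge2$ and every finite context size. We make no claim about training dynamics.

### 1.1 Related Work

Deep LSA of width $d+1$ is known to implement particular algorithms, including GD++ (von Oswald et al., 2023) and preconditioned GD (Ahn et al., 2023). Vladymyrov et al. (2024) showed that it always maintains an implicit linear model, and found experimentally that it adapts to unknown noise levels. Gatmiry et al. (2024) used its polynomial structure to prove depth lower bounds.

Broader guarantees use richer architectures. The constructions of Bai et al. (2023) and the universality theorem of Furuya et al. (2025) use nonlinear attention, MLPs and additional coordinates. Barnfield et al. (2026) prove Bayes optimality of a deep cross-attention model on a specific multi-modal problem.

The closest work on expressivity is the preprint [LG] (2026). It studies Lie generation by linear attention, and obtains exact, depth-optimal polynomial representations when the width and head counts are unrestricted. We do not claim the use of Lie brackets for linear attention as new. To our knowledge, Bayes optimality for general priors at width $d+1$, and the threshold for the initial guess, are new.

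Several proof ideas come from elsewhere:

- Approximation by commutators of flows is standard in control theory (Cuchiero et al., 2020; Agrachev and Sarychev, 2022).
- Encoding a discretized input in one scalar follows Park et al. (2021).
- Extracting monomials by difference quotients goes back to Leshno et al. (1993). Computing in an infinitesimal term and then amplifying it is familiar from border complexity (Bringmann et al., 2018).
- The heavy-tail bound adapts the example of Stieltjes (1894) of a function with vanishing moments.

## 2 Preliminaries

Let $d\ge2$, $n=d+1$ and $C\ge1$. The context is $(X,\mathbf y)\in\mathbb R^{C\times d}\times\mathbb R^C$. As in Xie et al. (2025), the embedding matrix is
$$
\mathbf E=\begin{bmatrix}X^\top&x_q\\ \mathbf y^\top&y_q\end{bmatrix}.
$$
Its columns are the tokens $z_1,\dots,z_C,z_q\in\mathbb R^n$. The Gram matrix of the context is $G=\frac1C\sum_{i\le C}z_iz_i^\top$.

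**Linear regression tasks.**

- A task $(w,\sigma)$ with $\sigma\ge0$ is drawn from a prior with $\mathbb E\|w\|^2<\infty$. The prior mean is $w_\star=\mathbb Ew$.
- The features $x_1,\dots,x_C,x_q$ are i.i.d. and independent of the task. They have a density, and $\mathbb Ex_qx_q^\top=I$.
- The labels are $y_i=w^\top x_i+\sigma\varepsilon_i$, with independent standard Gaussian $\varepsilon_i$.

The model has *light tails* if $\|x_1\|$, $\|w\|$ and $|\sigma\varepsilon_1|$ have finite exponential moments of all orders. This covers Gaussian features with any sub-Gaussian prior and bounded $\sigma$. The model of Xie et al. (2025) has Gaussian features, $w\sim\mathcal N(w_\star,I)$ and $\sigma=0$.

**Initial guesses.** The guess $y_q$ may be any random variable with a finite fourth moment. It is *uninformed* if it is a function of $(X,\mathbf y,x_q)$ and independent randomness. It is *linear* if $y_q=v^\top x_q$ for a fixed $v$, as in the $y_q$-LSA of Xie et al. Standard LSA has $v=0$.

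**Deep linear self-attention.** Write $P_h=W_h^PW_h^V$ and $Q_h=(W_h^K)^\top W_h^Q$. With the usual mask on the query, an $H$-head layer updates every token by
$$
z\longmapsto z+\sum_{h=1}^HP_h\,G\,Q_h\,z, \tag{1}
$$
where $G$ is the Gram matrix of the current context tokens. The prediction is the last coordinate of the final query token. Let $\mathcal F_{L,H}$ be the class of $L$-layer, $H$-head predictors. Zero weights are allowed, so this class grows with $L$ and $H$.

By induction, a network acts on all tokens as $z\mapsto M(G)z$. Here $G$ is the input Gram matrix, and $M$ is a matrix of polynomials with $M(0)=I$. Every predictor therefore has the form
$$
f=r(G)^\top z_q. \tag{2}
$$
With a linear guess, $f=a(G)^\top x_q$ for a polynomial map $a$ with $a(0)=v$. We call $a$ the network's *estimator*.

**ICL risk.** The risk is $\mathcal R(f)=\mathbb E(f-w^\top x_q)^2$, and
$$
\mathcal R_{\infty,H}=\lim_{L\to\infty}\ \inf_{f\in\mathcal F_{L,H}}\mathcal R(f).
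$$
The Bayes predictor is $f_B=m^\top x_q$, where $m=\mathbb E[w\mid X,\mathbf y]$. Its risk is $\mathcal R_B$. For an uninformed guess,
$$
\mathcal R(f)=\mathcal R_B+\mathbb E(f-f_B)^2. \tag{3}
$$

## 3 Deep Linear Self-Attention

Our main result says that (2) is the only constraint on the architecture.

**Theorem 1.** *Assume light tails. Fix any initial guess and any $\beta>0$. Let $r$ be a measurable map such that $r(G)^\top z_q$ is square integrable. Then $r(G)^\top z_q$ is an $L^2$ limit of single-head networks whose weights satisfy $\|P\|_{\rm op},\|Q\|_{\rm op}\le\beta$ in every layer.*

The theorem covers every square-integrable estimator defined through the empirical squared loss, including the lasso and GD from any starting point. It also lets the network decide from the context how much weight to give an external guess.

The proof is in Appendix A. The network has three stages.

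1. *Folding.* Chebyshev layers map the prompt into a bounded set while barely moving typical prompts. This controls the contribution of rare prompts.
2. *Addressing.* The first feature is rescaled so that its magnitude identifies the small cell of Gram matrices in which the prompt lies.
3. *Lookup.* Later layers read only that magnitude, and apply the linear map assigned to the cell. The other coordinates can now be overwritten freely.

**Corollary 2.** *Assume light tails. For every uninformed guess and every $H\ge1$,*
$$
\mathcal R_{\infty,H}=\mathcal R_B .
$$
*Every sequence of networks whose risk tends to this value converges to $f_B$ in $L^2$.*

In the model of Xie et al. (2025), the posterior mean is $w_\star+X^+(\mathbf y-Xw_\star)$. This is the limit of GD started at $w_\star$. Near-optimal deep networks converge to it even with one head and $y_q=0$.

For other priors, the limit need not resemble GD. Call a predictor *GD-type* if it equals $(b(X)+B(X)\mathbf y)^\top x_q$ for measurable $b$ and $B$. This class contains any number of GD steps on the squared loss, with any start, step sizes, momentum, ridge penalty and preconditioners that depend only on $X$. It also contains GD++ and Newton iterations.

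**Corollary 3.** *Assume light tails, Gaussian features, a fixed $\sigma>0$ and an uninformed guess.*

1. *If the prior is Gaussian (possibly degenerate), then $f_B$ is GD-type.*
2. *Otherwise there is $\delta>0$ such that $\mathbb E(g-f_B)^2\ge\delta$ for every GD-type predictor $g$.*

In the second case, some single-head network of finite depth has lower risk than every GD-type predictor, and near-optimal deep networks stay a fixed distance from all of them.

**Relation to earlier work.** The gaps found by Zhang et al. (2024) and Xie et al. (2025) concern one layer. They are removed there by adding an MLP or a trainable guess. Corollary 2 shows that depth alone removes them. The link between affine posterior means and Gaussian priors is classical (Diaconis and Ylvisaker, 1979), and Theorem 1 turns it into a statement about LSA.

## 4 Deep $y_q$-Linear Self-Attention

We now take a linear guess $y_q=v^\top x_q$, where $v$ need not equal $w_\star$.

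### 4.1 A construction with explicit depth

The quantity $y-v^\top x$ vanishes on the query token. The guess therefore supplies one empty memory cell, whether or not it is accurate. A network can accumulate a very small signal in this cell while barely disturbing the context, and amplify the signal in its last layer.

Let $\nu=n(n+1)/2$. The polynomials of degree at most $k$ on symmetric $n\times n$ matrices form a space of dimension $D_k=\binom{\nu+k}{k}$.

**Theorem 4.** *Let $k\ge1$, and let $p$ be an $\mathbb R^d$-valued polynomial of degree at most $k$. Then*
$$
v+G_{11}^2\,p(G)
$$
*is a coefficientwise limit of estimators of single-head networks of the fixed depth $(d+2)\nu D_k+2$. Conversely, if all these polynomials are coefficientwise limits of estimators from $\mathcal F_{L,H}$, then $LH\ge dD_k/(2n^2)$.*

For fixed $d$ and one head, the required depth is thus $\Theta(k^\nu)$. For fixed $k$, it is polynomial in $d$.

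### 4.2 When the initial guess persists

**Theorem 5.** *Let $y_q=v^\top x_q$.*

1. *If $\mathbb Ee^{c\|z_1\|}<\infty$ for some $c>0$, then $\mathcal R_{\infty,H}=\mathcal R_B$ for every $v$ and $H$.*
2. *Suppose that $\sigma=0$, the prior is bounded, and the feature coordinates are i.i.d. with unit variance and density proportional to $e^{-|t/s|^\alpha}$, where $0<\alpha<1$. Then there is $\kappa=\kappa(\alpha,d,C)>0$ such that, for all $L$, $H$ and $f\in\mathcal F_{L,H}$,*
$$
\mathcal R(f)\ge\mathcal R_B+\kappa\|w_\star-v\|^2 .
$$

Part 1 applies to the family in part 2 when $\alpha\ge1$. In this family, the optimal risk at infinite depth is therefore independent of $v$ exactly when $\alpha\ge1$. For $\alpha<1$, a sufficiently wrong guess makes every network worse than the predictor $w_\star^\top x_q$, which ignores the context.

**Relation to earlier work.** Xie et al. (2025) observed a one-layer gap proportional to the squared error of the guess. Theorem 5 shows that a gap of this form survives at every depth for the heavier tails, and vanishes in the limit for Gaussian data.

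## 5 Conclusion

For light-tailed data, the standard LSA architecture becomes Bayes optimal at large depth. Extra heads, extra coordinates, MLPs and a trained guess can save layers, but they cannot lower the limiting risk. The prior decides whether the limit is a form of GD. With tails heavier than exponential, the initial guess can matter at every depth.

**Limitations.** These are existence results, and training may not find the networks they describe. Theorem 1 gives no depth bound, and its networks have large intermediate activations. Theorem 4 gives a depth bound, but its last layer has weights that diverge as the error tends to zero. We do not treat softmax attention or causal masks.

## References

- A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. *J. Dyn. Control Syst.*, 2022.
- K. Ahn, X. Cheng, H. Daneshmand and S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*, 2023.
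- Y. Bai, F. Chen, H. Wang, C. Xiong and S. Mei. Transformers as statisticians. *NeurIPS*, 2023.
- N. Barnfield, S. Sen and P. Sur. Multi-layer cross-attention is provably optimal for multi-modal in-context learning. arXiv:2602.04872, 2026.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- K. Bringmann, C. Ikenmeyer and J. Zuiddam. On algebraic branching programs of small width. *J. ACM*, 2018.
- C. Cuchiero, M. Larsson and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.*, 2020.
- P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Ann. Statist.*, 1979.
- T. Furuya, M. de Hoop and G. Peyré. Transformers are universal in-context learners. *ICLR*, 2025.
- K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka and S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.
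- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- [LG] Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913, 2026.
- A. Mahankali, T. Hashimoto and T. Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. *ICLR*, 2024.
- S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. *ICLR*, 2021.
- T. J. Stieltjes. Recherches sur les fractions continues. *Ann. Fac. Sci. Toulouse*, 1894.
- M. Vladymyrov, J. von Oswald, M. Sandler and R. Ge. Linear transformers are versatile in-context learners. *NeurIPS*, 2024.
- J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.
- H. Weyl. *The Classical Groups*. Princeton, 1939.
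- S. M. Xie, A. Raghunathan, P. Liang and T. Ma. An explanation of in-context learning as implicit Bayesian inference. *ICLR*, 2022.
- S. Xie, R. Yuan, S. Rossi and T. Hannagan. The initialization determines whether in-context learning is gradient descent. *TMLR*, 2025. arXiv:2512.04268.
- R. Zhang, J. Wu and P. Bartlett. In-context learning of a linear transformer block. *NeurIPS*, 2024.

## A Proofs of Section 3

We write $z[j]$ for the $j$-th coordinate of a token and $E_{ij}$ for the matrix units. In A.1–A.3, "network" means a single-head network with weights bounded by $\beta$.

### A.1 Flows that networks approximate

A *state* is a pair $(G,z)$, with $G$ symmetric and $z\in\mathbb R^n$ representing the query. Networks act on states by polynomial maps. A continuous map on a compact set of states is *approximable* if it is a uniform limit of networks there.

Approximable maps can be composed. Suppose $F$ is approximable on $K$ and $F'$ on $F(K)$. First choose a network close to $F'$ on $F(K)$. It is uniformly continuous near $F(K)$, so it suffices to precede it by a network close enough to $F$.

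For a smooth matrix-valued function $A(G)$, let $V_A$ be the vector field
$$
\dot z=A(G)z,\qquad \dot G=A(G)G+GA(G)^\top .
$$
Call $A$ *admissible* if every time-$T$ flow map of $V_A$, $T\in\mathbb R$, is approximable on each compact set on which it is defined. Differentiation gives $[V_A,V_B]=V_{\{A,B\}}$, where
$$
\{A,B\}=V_A(B)-V_B(A)+BA-AB. \tag{4}
$$

**Lemma 6.** *The functions $G_{jk}E_{il}$ are admissible. Admissible functions are closed under linear combinations, the bracket (4), and locally uniform limits that are smooth.*

*Proof.* We use the convergence of Euler's method. Let $V$ be a smooth field, and suppose $S_t=\mathrm{id}+tV+o(t)$ as $t\downarrow0$, uniformly on a compact neighborhood of the trajectories from $K$ up to time $T>0$. By the discrete Gronwall inequality, $(S_{T/N})^N$ converges uniformly on $K$ to the time-$T$ flow. It therefore suffices to find approximable maps $S_t$. Negative times are handled by replacing $V$ with $-V$.

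For $\pm G_{jk}E_{il}=\pm E_{ij}GE_{kl}$, use the layer $P=\pm\sqrt t\,E_{ij}$, $Q=\sqrt t\,E_{kl}$. Its weights are at most $\beta$ for small $t$. Scalar multiples only rescale time. For a sum, compose the two time-$t$ flows. For a bracket, use the group commutator of the two time-$\sqrt t$ flows. For a limit, Gronwall's inequality, with a local Lipschitz constant of the limiting field, shows that the flows converge uniformly. ∎

Freezing time on short intervals shows that flows of smooth time-dependent families of admissible functions are also approximable.

**Lemma 7.** *The following functions are admissible:*

1. *$g(G)E_{11}$, for smooth $g$ with compact support in $\{G_{11}G_{12}\ne0\}$;*
2. *$h(G_{11})E_{ij}$ with $i\ne1$, for smooth $h$ with compact support in $(0,\infty)$.*

*Proof.* Give the entry $G_{jk}$ the weight $\delta_{j1}+\delta_{k1}$, and extend weights additively to monomials. For monomials $g$ and $g'$, formula (4) gives
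$$
\{gE_{11},g'E_{11}\}=(\operatorname{wt}g'-\operatorname{wt}g)\,gg'E_{11}.
$$
The entries $G_{11}$ and $G_{12}$ have different weights, so $G_{11}G_{12}E_{11}$ is admissible. Every monomial divisible by $G_{11}G_{12}$ has weight at least 3, while every entry has weight at most 2. We can thus multiply by any entry repeatedly. Hence $G_{11}G_{12}\,p(G)E_{11}$ is admissible for every polynomial $p$.

For $i\ne1$, formula (4) also gives
$$
\{G_{11}E_{11},G_{11}^kE_{ij}\}=(2k+\delta_{j1})\,G_{11}^{k+1}E_{ij}.
$$
So $G_{11}^kE_{ij}$ is admissible for all $k\ge1$. Both claims now follow from the Weierstrass theorem, applied to $g/(G_{11}G_{12})$ and $h/G_{11}$. ∎

### A.2 Addressing and lookup

Define the finite measure $\mu(S)=\mathbb E[\|z_q\|^2\mathbf 1_{G\in S}]$ on positive semidefinite matrices. The features have a density and $d\ge2$, so $G_{11}>0$ and $G_{12}\neq0$ hold $\mu$-almost everywhere.

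**Lemma 8.** *Every bounded measurable $r$ can be approximated in $L^2(\mu)$ by a bounded continuous $\hat r$ with the following property. On each compact set of positive semidefinite matrices, $\hat r^\top$ is a uniform limit of last rows of network matrices $M(G)$.*

*Proof.* By density, we may assume that $r$ is bounded and continuous. Fix $\delta>0$.

**Step 1: Choose the table entries.** Take a finite $\delta$-net $\mathcal S$ for the range of $r$ such that no $s\in\mathcal S$ is a multiple of $e_1$. The matrices with first row $e_1^\top$ and positive determinant form a connected Lie group. Since $n\ge3$, this group contains a matrix with last row $s^\top$. Choose a smooth path $\Gamma_s(t)$, $t\in[0,1]$, in the group from $I$ to that matrix. Let $B\ge1$ bound the operator norms along all these paths.

**Step 2: Choose the cells.** On $\{G_{11}>0\}$, use the coordinates
$$
u=\tfrac12\log G_{11},\qquad \theta=D(-u)\,G\,D(-u),\qquad\text{where } D(u)=\operatorname{diag}(e^u,1,\dots,1).
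$$
Multiplying the first token coordinate by $e^\lambda$ sends $(u,\theta)$ to $(u+\lambda,\theta)$.

Fix $U,\eta>0$. By inner regularity of the two marginals of $\mu$, there are finitely many disjoint compact intervals $I_1<I_2<\cdots$ in $(-U,U)$, and finitely many disjoint compact sets $\Theta_j\subset\{\theta_{12}\ne0\}$, such that:

- the cells $I_i\times\Theta_j$ cover $\{|u|<U\}$ except for $\mu$-mass at most $\eta$;
- on each cell, $r$ is within $2\delta$ of some $s_{ij}\in\mathcal S$.

Choose numbers $\lambda_{ij}\ge2U+3$ that increase with $i$ and differ pairwise by at least $2U+3$.

**Step 3: Write the address.** Take smooth functions $0\le\chi_j\le1$ with disjoint compact supports in $\{\theta_{12}\neq0\}$ and $\chi_j=1$ on $\Theta_j$. Take smooth nondecreasing functions $\lambda_j(u)$ that vanish for $u\le-U$, equal $\lambda_{ij}$ on $I_i$, and are constant for $u\ge U$. Put
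$$
\lambda(u,\theta)=\sum_j\chi_j(\theta)\lambda_j(u).
$$
For $0\le t\le1$, the maps $(u,\theta)\mapsto(u+t\lambda(u,\theta),\theta)$ are diffeomorphisms, because $\lambda$ is nondecreasing in $u$. They are generated by $g_t(G)E_{11}$, where $g_t(u+t\lambda(u,\theta),\theta)=\lambda(u,\theta)$.

Given a compact set of starting states, we may cut off $g_t$ at large $u$ without changing the trajectories. Lemma 7(1) then applies. So the operation $z\mapsto D(\lambda(u,\theta))z$ on all tokens is approximable on compact sets. It is the identity near $G_{11}=0$. Denote the new value of $u$ by $u'=u+\lambda(u,\theta)$.

**Step 4: Read the table.** Let $0\le\chi\le1$ be smooth, equal to 1 on $[-U,U]$ and supported in $[-U-1,U+1]$. The windows $|u'-\lambda_{ij}|\le U+1$ are disjoint. On window $(i,j)$, define
$$
N_t=D(\lambda_{ij})\,\Gamma_{s_{ij}}\!\big(t\chi(u'-\lambda_{ij})\big)\,D(-\lambda_{ij}),
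$$
and put $N_t=I$ outside the windows.

The generator $\dot N_tN_t^{-1}$ has zero first row, so its flow preserves $G_{11}$. The generator depends on $G$ only through $G_{11}$, with compact support in $(0,\infty)$. By Lemma 7(2), the operation $z\mapsto N_1z$ is approximable.

**Step 5: Bound the error.** Let $\hat r^\top$ be the last row of the composition of Steps 3 and 4. Outside the windows it is $e_n^\top$. On window $(i,j)$ it is
$$
e_n^\top\,\Gamma_{s_{ij}}\!\big(\chi(u'-\lambda_{ij})\big)\,D\big(\lambda(u,\theta)-\lambda_{ij}\big).
$$
This equals $s_{ij}^\top$ on the cell $I_i\times\Theta_j$.

Points with $u\le-U$ do not move and lie in no window. In window $(i,j)$, we have $\lambda(u,\theta)-\lambda_{ij}\le U+1-u$. Hence $\|\hat r\|\le Be^{2U+1}$ everywhere, and $\|\hat r\|\le Be$ when $|u|\ge U$. It follows that
$$
\int\|\hat r-r\|^2d\mu\le4\delta^2\,\mathbb E\|z_q\|^2+(Be+\|r\|_\infty)^2\mu(|u|\ge U)+(Be^{2U+1}+\|r\|_\infty)^2\eta .
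$$
Choose $\delta$ small, then $U$ large, then $\eta$ small. ∎

### A.3 Proof of Theorem 1

Lemma 8 says nothing about the approximating polynomials outside a compact set. The following folding layers supply that control.

**Step 1: Fold one coordinate.** Let $s_j=\sqrt{G_{jj}}$. The update
$$
z[j]\leftarrow\Big(1-\frac{4G_{jj}}{3\rho^2}\Big)z[j] \tag{5}
$$
is a single-head layer. The map $s\mapsto s(1-4s^2/(3\rho^2))$ sends $\rho\sin\vartheta$ to $(\rho/3)\sin3\vartheta$. Apply (5) with $\rho=3^kR,\,3^{k-1}R,\dots,3R$. For large $R$, all weights are at most $\beta$.

With $N=3^k$, the total multiplier is the even polynomial $\varphi_k(s_j)$ given for $|s|\le NR$ by
$$
\varphi_k(s)=\frac Rs\,\sin\!\Big(N\arcsin\frac{s}{NR}\Big).
$$
For odd $N$ and $2i+1\le N$, the coefficient of $t^{2i+1}$ in the polynomial $\sin(N\arcsin t)$ has absolute value
$$
\frac{N\prod_{l=1}^i\big(N^2-(2l-1)^2\big)}{(2i+1)!}\le\frac{N^{2i+1}}{(2i+1)!}.
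$$
Therefore, for all $s\ge0$,
$$
|\varphi_k(s)|\le e^{s/R},\qquad \varphi_k(s)\to\varphi(s):=\frac{\sin(s/R)}{s/R},\qquad|\varphi(s)|\le\min(1,R/s). \tag{6}
$$

**Step 2: Fold the prompt.** The labels need not have exponential moments of all orders, even in the Gaussian model. We therefore fold in two rounds.

In the first round, apply Step 1 with $k=k_1$ to each feature coordinate. Precede each layer (5) by a layer that multiplies the label coordinate by the same factor. As $k_1\to\infty$, the labels are multiplied by $\prod_{j\le d}\varphi(s_j)$. By (6), their root mean square over the context then satisfies
$$
s_n'\le R\|w\|_1+\Big(\frac1C\sum_i\sigma^2\varepsilon_i^2\Big)^{1/2}. \tag{7}
$$
The right side has exponential moments of all orders.

In the second round, apply Step 1 with $k=k_2$ to the label coordinate. Let $(G^R,z_q^R)$ be the state obtained by letting $k_1\to\infty$ and then $k_2\to\infty$. By (6), every diagonal entry of $G^R$ is at most $R^2$, and $\|z_q^R\|\le\|z_q\|$. Also $(G^R,z_q^R)\to(G,z_q)$ pointwise as $R\to\infty$.

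**Step 3: Pass to the limit in $L^2$.** Append any fixed network, with last row $r_0^\top$, to the two rounds. For fixed $k_2$, the output is bounded, uniformly in $k_1$, by
$$
c\,\|z_q\|\,(1+\|G\|)^c\exp\Big(c\sum_{j\le d}s_j\Big)
$$
for some constant $c$. This bound is in $L^2$, by light tails and $z_q\in L^4$. So the limit $k_1\to\infty$ holds in $L^2$.

After that limit, the feature block of the Gram matrix is bounded. The output is then bounded, uniformly in $k_2$, by $c'\|z_q\|e^{c's_n'}$. This is in $L^2$ by (7). Hence $r_0(G^R)^\top z_q^R$ lies in the $L^2$ closure of the networks.

**Step 4: Conclude.** The matrices $G^R$ lie in a compact set. For $\hat r$ as in Lemma 8, the closure therefore contains $\hat r(G^R)^\top z_q^R$. Since $\hat r$ is bounded and continuous, dominated convergence as $R\to\infty$ shows that it contains $\hat r(G)^\top z_q$. Moreover,
$$
\mathbb E\big((\hat r(G)-r(G))^\top z_q\big)^2\le\int\|\hat r-r\|^2d\mu .
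$$
This proves the theorem for bounded $r$. For general $r$, apply it to $r\mathbf 1_{\|r\|\le t}$ and let $t\to\infty$. ∎

### A.4 Proof of Corollary 2

**Lemma 9.** *The posterior mean $m$ is almost surely a function of $G$.*

*Proof.* Let $O$ be an independent Haar orthogonal $C\times C$ matrix. Put $X'=OX$ and $\mathbf y'=O\mathbf y=X'w+\sigma O\varepsilon$. The triple $(w,\sigma,O\varepsilon)$ is independent of $(O,X)$. So the law of $(w,\mathbf y')$ given $(O,X)$ depends only on $X'$, and
$$
m=\mathbb E[w\mid O,X,\mathbf y']=\mathbb E[w\mid X',\mathbf y'].
$$
Two matrices $[X,\mathbf y]$ with the same Gram matrix differ by a left orthogonal factor. Hence the law of $(X',\mathbf y')$ given $(w,X,\mathbf y)$ depends only on $G$. Since $G$ is also a function of $(X',\mathbf y')$, we get $\mathbb E[w\mid X',\mathbf y']=\mathbb E[w\mid G]$. ∎

Apply Theorem 1 with $r=(m,0)$. Both claims of Corollary 2 then follow from (3). ∎

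### A.5 Proof of Corollary 3

Let $\Sigma$ be the covariance of the prior. If the prior is Gaussian, then
$$
m=w_\star+\Sigma X^\top(X\Sigma X^\top+\sigma^2I)^{-1}(\mathbf y-Xw_\star),
$$
which is affine in $\mathbf y$.

In general, every GD-type predictor $g$ satisfies
$$
\mathbb E(g-f_B)^2\ge\delta:=\mathbb E\Big[\min_{b,B}\mathbb E\big[\|m-b-B\mathbf y\|^2\mid X\big]\Big].
$$
Suppose $\delta=0$. Then $m$ is affine in $\mathbf y$ for almost every $X$. Let $p_X$ be the density of $\mathbf y$ given $X$, which is smooth and positive. Differentiating the Gaussian convolution gives Tweedie's formula,
$$
Xm=\mathbf y+\sigma^2\nabla\log p_X(\mathbf y).
$$
So $\log p_X$ is quadratic, and $\mathbf y$ is Gaussian given $X$. Divide the conditional characteristic function of $y_1$ by that of the noise. This gives
$$
\mathbb E_w\,e^{ix^\top w}=e^{ix^\top w_\star-x^\top\Sigma x/2}
$$
for almost every $x$, and hence for all $x$ by continuity. Thus the prior is Gaussian. ∎

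## B Proofs of Section 4

### B.1 Proof of Theorem 4

Change token coordinates by $J(x,y)=(x,\,y-v^\top x)$. A layer $(P,Q)$ in the new coordinates is the layer $(J^{-1}PJ,\ J^\top QJ)$ in the old ones. The change preserves $G_{11}$ and polynomial degrees.

We work in the new coordinates. The query starts as $(\xi,0)$ with $\xi=x_q$. The prediction is its final label coordinate plus $v^\top\xi^{\rm final}$. All $O(\cdot)$ terms below refer to coefficients of polynomials of bounded degree.

**Step 1: A perturbation of the first feature.** For a symmetric matrix $A$, let $\ell(G)=\operatorname{tr}(GA)$. An *$\ell$-step* consists of the $n$ single-head layers
$$
z[1]\leftarrow(1+\tau\,e_j^\top GAe_j)\,z[1],\qquad j=1,\dots,n.
$$
Let $\mathcal W$ be the operator that multiplies each monomial in $(G,\xi)$ by its weight. Here $G_{jk}$ has weight $\delta_{j1}+\delta_{k1}$ and $\xi[l]$ has weight $\delta_{l1}$. Composition with an $\ell$-step is a linear operator $\mathcal U$ on polynomials, and $\mathcal U=1+\tau\ell\mathcal W+O(\tau^2)$. Consequently
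$$
\tau^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\,\mathcal U^iF=(\ell\mathcal W)^jF+O(\tau). \tag{8}
$$

**Step 2: These derivatives span the targets.** List the distinct entries of $G$ as $g_1,\dots,g_\nu$, and write $\ell_c=\sum_ic_ig_i$. The monomial $F_l=G_{11}\xi[l]$ has positive weight, and all weights are nonnegative. Expanding gives
$$
(\ell_c\mathcal W)^jF_l=F_l\sum_{|\mathbf i|=j}\gamma_{l,\mathbf i}\,c^{\mathbf i}g^{\mathbf i},\qquad\gamma_{l,\mathbf i}>0,
$$
where $\mathbf i$ is a multi-index and $\gamma_{l,\mathbf i}$ does not depend on $c$. Let
$$
\mathcal C=\{(1,c_2,\dots,c_\nu):\ c_i\in\mathbb Z_{\ge0},\ c_2+\dots+c_\nu\le k\}.
$$
A polynomial of degree at most $k$ in $c_2,\dots,c_\nu$ that vanishes on this simplex grid is zero. So, for each $j\le k$, the matrix $(c^{\mathbf i})_{c\in\mathcal C,\,|\mathbf i|=j}$ has full column rank. Hence there are scalars $t_{c,j,l}$ with
$$
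G_{11}\,p(G)^\top\xi=\sum_{c\in\mathcal C}\sum_{j=0}^k\sum_{l=1}^dt_{c,j,l}\,(\ell_c\mathcal W)^jF_l. \tag{9}
$$

**Step 3: Use a single trajectory.** For each $c\in\mathcal C$ in turn, perform $k$ consecutive $\ell_c$-steps. The total number of steps is
$$
T=k\binom{\nu+k-1}{k}=\nu\binom{\nu+k-1}{k-1}\le\nu D_k .
$$
Let $(G^{(s)},\xi^{(s)})$ be the state after $s$ steps. Each block of $k$ steps starts at $(G,\xi)+O(\tau)$. Both sides of (8) are polynomials in $\tau$ and the starting state, so this drift changes (8) only by $O(\tau)$. By (8) and (9), there are vectors $b_s=b_s(\tau)\in\mathbb R^d$ with
$$
\sum_{s=0}^TG_{11}^{(s)}\,b_s^\top\xi^{(s)}=G_{11}\,p(G)^\top\xi+O(\tau). \tag{10}
$$

**Step 4: Record and amplify.** Fix $\tau$. After $s$ steps, for each $s=0,\dots,T$, insert the single-head layer
$$
y\leftarrow y+\delta\,G_{11}\,b_s^\top x .
$$
These layers change the trajectory by $O(\delta)$. The label coordinate of the query starts at zero, and only these layers change it. It therefore ends at $\delta$ times the left side of (10), plus $O(\delta^2)$.

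Finish with the layer $y\leftarrow y+\delta^{-1}G_{11}\,y$. Let $\delta\to0$ and then $\tau\to0$. The label coordinate of the query tends to $G_{11}^2p(G)^\top\xi$, and $\xi^{\rm final}\to\xi$. The depth is $nT+(T+1)+1=(d+2)T+2$. This proves the upper bound.

**Step 5: The lower bound.** The coefficients of an estimator from $\mathcal F_{L,H}$ are polynomial functions of $2n^2LH$ parameters. Their image is a semialgebraic set of at most that dimension, and taking the closure preserves dimension (Bochnak et al., 1998, §2.8). The targets form an affine space of dimension $dD_k$. Hence $2n^2LH\ge dD_k$. ∎

### B.2 Proof of Theorem 5

By (3), a network with estimator $a$ has risk $\mathcal R_B+\mathbb E\|a(G)-m\|^2$.

**Part 1.** All moments of $G$ are finite, so the limits in Theorem 4 hold in $L^2$. By Lemma 9, it suffices to show that the functions $G_{11}^2p(G)$, with $p$ a scalar polynomial, are dense among square-integrable functions of $G$.

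Suppose $g(G)\in L^2$ is orthogonal to all of them. Put $Z=O[X,\mathbf y]$, with $O$ as in Lemma 9, so that $G=Z^\top Z/C$. By the first fundamental theorem for the orthogonal group (Weyl, 1939), a polynomial in $Z$ that is invariant under left orthogonal multiplication is a polynomial in $Z^\top Z$. Averaging over $O$ therefore gives
$$
\mathbb E\big[g(G)\,G_{11}^2\,q(Z)\big]=0\quad\text{for every polynomial }q.
$$
By Hölder's inequality, $\|Z\|_F$ has a finite exponential moment. So
$$
\Xi\mapsto\mathbb E\big[g(G)\,G_{11}^2\,e^{i\langle\Xi,Z\rangle}\big]
$$
is analytic in a complex tube around the real matrices. All its derivatives vanish at zero, so it vanishes identically. Uniqueness of Fourier transforms gives $g(G)G_{11}^2=0$ almost surely. Since $G_{11}>0$ almost surely, $g=0$.

**Part 2.** Choose $\gamma$ with $\max(\alpha,\frac12)<\gamma<1$. Put $\vartheta=\pi\gamma/2$ and
$$
\psi(t)=\frac{e^{-|t|^\gamma\cos\vartheta}\,\sin(|t|^\gamma\sin\vartheta)}{\pi|t|}.
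$$
For $j>0$, the gamma integral gives
$$
\int_0^\infty t^j\psi(t)\,dt=\frac1\pi\operatorname{Im}\int_0^\infty t^{j-1}\exp\big(-e^{-i\vartheta}t^\gamma\big)\,dt=\frac{\Gamma(j/\gamma)}{\pi\gamma}\,\sin\frac{\pi j}2 .
$$
This vanishes for even $j\ge2$ and tends to $\frac12$ as $j\downarrow0$. Since $\psi$ is even, $\int_{\mathbb R}q\,\psi=q(0)$ for every polynomial $q$.

Let $\pi_\alpha$ be the density of one feature coordinate, and let $S=\int\psi^2/\pi_\alpha$. This integral converges at zero because $\gamma>\frac12$, and at infinity because $\gamma>\alpha$ and $\cos\vartheta>0$. Define
$$
K(X)=\prod_{i\le C,\ j\le d}\frac{\psi(X_{ij})}{\pi_\alpha(X_{ij})}.
$$
Then $\mathbb EK^2=S^{Cd}$, and $\mathbb E[K\,q(X)]=q(0)$ for every polynomial $q$.

For fixed $w$, the labels are $Xw$. So $a(G)$ is a polynomial in $X$ whose value at $X=0$ is $a(0)=v$. Hence $\mathbb E[K\,a(G)]=v$. On the other hand, $K$ is a function of $X$, which is independent of $w$, so $\mathbb E[Km]=\mathbb E[Kw]=w_\star$. The Cauchy–Schwarz inequality gives
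$$
\|w_\star-v\|^2\le S^{Cd}\ \mathbb E\|a(G)-m\|^2 .
$$
The claim follows with $\kappa=S^{-Cd}$. ∎
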